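# A SHORT PROOF OF THE REGRET BOUND FOR ADMISSION CONTROL IN TWO-SIDED QUEUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-sided queues model markets in which both customers and servers wait to be matched. The UCRL-TSAC algorithm learns to control admission to such a queue when its rates are unknown and state-dependent. With $S$ states, $N$ types, $T$ steps and rate ratio $\kappa$, its known regret bound is $\tilde O(\kappa^3S^{1.5}\sqrt T+\kappa^{2.5}S^{1.5}\sqrt{NT})$. We give a short proof of this bound, including its explicit constants. The proof needs no product form, no majorization of policies and no separate treatment of imbalanced samples. For the same algorithm, it yields the stronger bound $\tilde O(\kappa^2S^{1.5}\sqrt T+\kappa S^{1.5}\sqrt{NT})$. It also shows that narrowing one confidence radius removes the dependence on $N$.

## 1 INTRODUCTION

A ride-hailing platform or task marketplace must decide which arrivals to admit on each side of its market, often without knowing their rates. General methods such as UCRL2 (Jaksch et al., 2010) apply to problems of this kind, and have continuous-time versions (Fruit & Lazaric, 2017; Gao & Zhou, 2024). The regret bound of UCRL2 grows with the diameter of the decision process, which for a queue can be exponential in the number of states.

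Several papers avoid the diameter in the leading term by bounding the difference in bias between neighboring states. Anselmi et al. (2022) do this for service rate control, and Weber et al. (2024) for admission to a one-sided queue with known service rates. The closest work is *Reinforcement Learning for Admission Control in Two-Sided Queueing Systems*, cited below as [TSAC]. It introduces the model and algorithm studied here, and its main result, Proposition 5, is a regret bound polynomial in $S$ for monotone state-dependent rates.

However, that proof, the only one we know of, is long. It bounds the bias using the product-form stationary law, reversibility, two three-way partitions of the states and two rescalings of time. It obtains optimism by building randomized policies with matching rates and comparing them by majorization. It then divides the steps into balanced and imbalanced ones, according to how many events of each sign have been seen.

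### 1.1 CONTRIBUTIONS

We replace each of these three arguments with a shorter one.

- **Bias.** The optimality equation gives one recursion from each end of the state space, and the two meet where the extreme up and down rates cross. This replaces Propositions 1–3 and Lemmas 1, 3 and 4 of [TSAC]. The crossing point and the forward recursion already occur in one case of its Lemma 3.
- **Optimism.** The Bellman operator of the extended model dominates the true one term by term, so no policy has to be constructed. This replaces Lemma 2, Corollary 1 and Proposition 7 of [TSAC]. Comparing operators is a standard route to optimism; see, for example, Qian et al. (2018).
- **Summation.** We charge each estimation error to the events that reduce it. Imbalanced steps then need no treatment, and a factor $\kappa$ is saved. Chen et al. (2026) use a related match between importance and frequency in a pricing problem.

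The episode count and the telescoping of the bias follow Jaksch et al. (2010). The only outside results we need are the solvability of the optimality equation and two classical concentration inequalities. No lemma of [TSAC] is assumed.

### 1.2 PAPER STRUCTURE

Sections 2 and 3 specify the model and the algorithm. Section 4 states the bounds and derives the main result of [TSAC] from them. Appendix A proves the bias bound, Appendix B treats confidence and optimism, and Appendix C sums the regret.

## 2 PROBLEM FORMULATION

The state is an integer $s\in[\underline s,\bar s]$, where $\underline s\le0\le\bar s$. Positive states count waiting customers and negative states count waiting servers. We take $S=\bar s-\underline s+1\ge2$, since a single state leaves nothing to decide.

There are $N^c$ customer types and $N^s$ server types, with $N=N^c+N^s$. Each type has its own state-dependent arrival rate, and the totals are $\Lambda(s)$ for customers and $M(s)$ for servers. Customers abandon at rate $\gamma(s)$, which is zero for $s\le0$. Servers abandon at rate $\eta(s)$, which is zero for $s\ge0$. An action specifies which types to admit.

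We group the events at $s$ into two *streams* $c=(s,\sigma)$, $\sigma=\pm1$. The positive stream holds customer arrivals and server abandonments. The negative stream holds server arrivals and customer abandonments. An event in $(s,\sigma)$ moves the state to $s+\sigma$ unless it is a rejected arrival. The streams $(\bar s,+)$ and $(\underline s,-)$ are *blocked*: their arrivals must be rejected.

An arrival is labeled by its type and an abandonment by $0$. The label $0$ exists only in *inward* streams, those with $\sigma s<0$. For other streams, all terms involving it are dropped. Let $p_c$ be the distribution of labels in $c$, let $q_c$ be the total rate, and let $a_c=q_cp_c(0)$ be the abandonment rate. Thus
$$q_{(s,+)}=\Lambda(s)+\eta(s),\qquad q_{(s,-)}=M(s)+\gamma(s),\qquad q(s):=q_{(s,+)}+q_{(s,-)}.$$
Order the streams of each sign by writing $(s',\sigma)\preceq(s,\sigma)$ when $\sigma s'\le\sigma s$. From the known rate bounds, form
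$$Q_{(s,+)}=\Lambda^{\max}+1_{s<0}\,\eta^{\max},\qquad Q_{(s,-)}=M^{\max}+1_{s>0}\,\gamma^{\max}.$$

**Assumption 1.** *Both $q_c$ and $a_c$ are non-increasing along $\preceq$. For a known $q^{\min}>0$, every stream has $q^{\min}\le q_c\le Q_c$, and every inward stream has $a_c\ge q^{\min}$. Also $\eta\le\eta^{\max}$ and $\gamma\le\gamma^{\max}$.*

The hypotheses of [TSAC] imply this assumption. Put
$$q^{\max}=\Lambda^{\max}+M^{\max}+\max(\eta^{\max},\gamma^{\max}),\qquad \kappa=\frac{q^{\max}}{q^{\min}},\qquad \rho=\frac{q^{\max}+1}{q^{\min}},\qquad H=2\rho S.$$
Then $q(s)\le q^{\max}$ and $\rho\ge\kappa\ge2$. The constant $H$ is called $(\Delta h)^{\max}$ in [TSAC].

An event with label $l$ in stream $c$ pays $r_c(l)$ if it moves the state. Time spent in $s$ pays at rate $r^h(s)$. These rewards are known and lie in $[-1,1]$, so all mean reward rates and gains are at most $q^{\max}+1$ in absolute value.

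Every event, including a rejected arrival, is observed and ends a *step*. If step $t$ is spent in state $s_t$, lasts $\tau_t$ and earns $R_t$ in total, its regret is $\Delta_t=g^*\tau_t-R_t$, where $g^*$ is the optimal gain.

For a stationary policy $\pi$, let $B_c^\pi$ be the set of labels in $c$ that move the state. For a function $h$ on the states, define
$$\mathcal G_\pi h(s)=r^h(s)+\sum_{c=(s,\sigma)\text{ unblocked}}\ \sum_{l\in B_c^\pi}q_cp_c(l)\,\big[r_c(l)+h(s+\sigma)-h(s)\big].\tag{1}$$
This is the mean reward rate plus the generator applied to $h$. Abandonments make $0$ reachable from every state, so each policy has a single recurrent class, an interval containing $0$. Its stationary law $p_\pi^\infty$ and gain $g_\pi$ satisfy
$$\sum_sp^\infty_\pi(s)\,\mathcal G_\pi h(s)=g_\pi\quad\text{for every }h.\tag{2}$$
In a finite decision process where every policy has a single recurrent class, there is a function $h^*$ with
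$$\max_\pi\mathcal G_\pi h^*(s)=g^*\quad\text{for every }s\tag{3}$$
(Puterman, 2005, Theorem 8.4.3, with the uniformization of Section 11.5).

Rank the arrival types of each stream by reward, breaking ties by index. A *threshold set* consists of a top segment of this ranking, possibly empty, with or without the label $0$. By (1), the maximum in (3) is attained using threshold sets. For a signed vector $\xi$ on the labels, we write
$$\xi(B)=\sum_{l\in B}\xi(l),\qquad \|\xi\|=\max_{B\text{ a threshold set}}|\xi(B)|.$$

## 3 REINFORCEMENT LEARNING ALGORITHM

We now restate UCRL-TSAC (Algorithms 1–3 of [TSAC]) in terms of streams. Where the formulas or pseudocode in the appendix of that paper disagree with its Algorithm 3, we follow Algorithm 3. Zero counts are handled as in UCRL2.

Fix $\delta\in(0,1]$. Suppose episode $k$ begins after $V(s)$ steps have been spent in each state $s$, and set
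$$t_k=\max\Big(1,\sum_sV(s)\Big),\qquad L=\log(2St_k/\delta).$$
The algorithm computes a policy $\pi_k$ and follows it until $\max(1,V(s))$ further steps have been spent in some state $s$. We omit the index $k$ from the estimates.

### 3.1 CONFIDENCE INTERVALS

Suppose $n_c$ events have been seen in $c=(s,\sigma)$, and let $\hat p_c$ be the empirical distribution of their labels. Let $X_i$ be the time spent in $s$ between events $i-1$ and $i$ of this stream. The estimate of $1/q_c$ and the two radii are
$$\hat\tau_c=\frac1{n_c}\sum_{i=1}^{n_c}X_i\,1\Big\{q^{\min}X_i\le\sqrt{2i/L}\Big\},\qquad \varepsilon^\tau_c=\frac4{q^{\min}}\sqrt{\frac{2L}{n_c}},\qquad \varepsilon^p_c=\sqrt{\frac{2m_cL}{n_c}}.$$
For a stream with no observations, take $\hat\tau_c=0$, any $\hat p_c$, and $n_c=1$.

We allow any constants $2\le m_c\le m$. In [TSAC], $m_c$ is $N^s+1$ for positive streams and $N^c+1$ for negative ones. The rate bounds at state $0$ force $N^c,N^s\ge1$, so that choice is covered with $m=N+1$.

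### 3.2 FINDING AN OPTIMISTIC POLICY

The extended model uses the largest total rates and the smallest abandonment rates that the estimates and monotonicity permit:
$$\frac1{\tilde q_c}=\max\Big\{\frac1{Q_c},\ \max_{c'\preceq c}(\hat\tau_{c'}-\varepsilon^\tau_{c'})\Big\},\qquad 
\tilde a_c=\max\Big\{q^{\min},\ \max_{c'\succeq c,\ c'\text{ inward}}\frac{\hat p_{c'}(0)-\varepsilon^p_{c'}/2}{\hat\tau_{c'}+\varepsilon^\tau_{c'}}\Big\}.\tag{4}$$
The second formula is for inward streams. For the others, $\tilde a_c=0$.

The label distribution $\tilde p_c$ is chosen greedily. Give label $0$ the *floor* $b_c=\tilde a_c/\tilde q_c$, and give every other label the floor $0$. Let $e_c=(b_c-\hat p_c(0))^+$. Starting from $\hat p_c$, add mass $e_c$ to label $0$ and mass $\varepsilon_c^p/2-e_c$ to a label of highest reward. Then remove total mass $\varepsilon^p_c/2$, taking the labels in order of increasing reward and lowering each at most to its floor.

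In the extended model, type $l$ arrives at rate $\tilde q_c\tilde p_c(l)$ and abandonments occur at rate $\tilde a_c$. The remaining rate $\tilde q_c\tilde p_c(0)-\tilde a_c$ belongs to a *fictitious* arrival type with reward $r_c(0)$. We denote the operators and optimal gain of this model by $\tilde{\mathcal G}_\pi$ and $\tilde g$.

The model is *valid* if $b_c\le1$ and $e_c\le\varepsilon_c^p/2$ for all $c$, and its rates satisfy Assumption 1. If it is not valid, the previous policy is kept. Otherwise the algorithm proceeds as follows.

1. Find a gain-optimal policy of the extended model that uses threshold sets.
2. Change it to reject customers in positive transient states and servers in negative transient states. The result $\hat\pi_k$ has the same recurrent class and gain.
3. Obtain $\pi_k$ from $\hat\pi_k$ by ignoring the fictitious types.

## 4 REGRET BOUNDS

### 4.1 BOUNDING THE BIAS

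By (1), an error in a rate is multiplied by the difference in bias between two neighboring states. The first result bounds this difference. We will apply it to the extended model.

**Proposition 1.** *Consider a model satisfying Assumption 1. Let $\pi$ be a gain-optimal policy that admits no customers in positive transient states and no servers in negative transient states. Then there is a function $h$ with $\mathcal G_\pi h\equiv g^*$ and*
$$|h(s+1)-h(s)|\le2\rho(S-1)\qquad(\underline s\le s<\bar s).$$

### 4.2 REGRET ANALYSIS

Write $L_T=\log(2ST/\delta)$ and $K_T=\max\big(S,\,S\log_2(8T/S)\big)$.

**Proposition 2.** *Under Assumption 1, for every initial state and every $T\ge1$, UCRL-TSAC satisfies*
$$\mathbb E\sum_{t=1}^T\Delta_t\le16\,(8\kappa+\sqrt m)\,H\sqrt{STL_T}+K_TSH+12\,\delta\rho\log T.$$

**Corollary 1** (Proposition 5 of [TSAC]). *With the radii of [TSAC],*
$$\mathbb E\sum_{t=1}^T\Delta_t\le(\sqrt2+1)\big(32\kappa^2+4\kappa^{1.5}\sqrt{N+1}\big)\sqrt{STL_T}\,(H+1)+K_T\big[SH+(8\delta+8S\kappa^2)\rho\big].$$

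*Proof.* Take $m=N+1$. Since $\kappa\ge2$, we have $(\sqrt2+1)\kappa\ge4$, which compares the square-root terms. For the remaining term, use $\log T\le K_T$ and $12\delta\le8S\kappa^2$. $\square$

If $\rho$ is counted as $O(\kappa)$, as in [TSAC], the leading term of Proposition 2 is $\tilde O(\kappa^2S^{1.5}\sqrt T+\kappa S^{1.5}\sqrt{NT})$. Running the algorithm with $m_c=2$ gives $\tilde O(\kappa^2S^{1.5}\sqrt T)$ for any number of types.

The proof also covers a one-sided queue without server types, once the empty stream $(0,-)$ is deleted. There $\kappa\ge2$ still holds, because $\Lambda^{\max},\gamma^{\max}\ge q^{\min}$. The condition $m_c\ge2$ must be kept for streams with more than one label.

## 5 CONCLUSION AND FUTURE WORK

The regret bound for UCRL-TSAC follows from two recursions for the bias, a comparison of Bellman operators and a count of events. Of the two remaining factors of $\kappa$, one comes from the bias. The other arises because $\varepsilon^\tau_c$ is scaled to the slowest permitted rate. A natural next step is to analyze an estimator whose radius scales with the mean being estimated.

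## REFERENCES

[TSAC] *Reinforcement learning for admission control in two-sided queueing systems.* Manuscript, authors not named.

J. Anselmi, B. Gaujal and L.-S. Rebuffi. Reinforcement learning in a birth and death process: breaking the dependence on the state space. *NeurIPS*, 2022.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11), 2013.

X. Chen, G. Hong and Y. Liu. Queueing-aware learning for multi-price dynamic pricing. arXiv:2612.02534, 2026.

R. Fruit and A. Lazaric. Exploration–exploitation in MDPs with options. *AISTATS*, 2017.

X. Gao and X. Y. Zhou. Logarithmic regret bounds for continuous-time average-reward Markov decision processes. *SIAM Journal on Control and Optimization*, 2024.

T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11, 2010.

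P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

M. L. Puterman. *Markov Decision Processes.* Wiley, 2005.

J. Qian, R. Fruit, M. Pirotta and A. Lazaric. Exploration bonus for regret minimization in undiscounted discrete and continuous Markov decision processes. arXiv:1812.04363, 2018.

L. Weber, A. Bušić and J. Zhu. Reinforcement learning and regret bounds for admission control. *ICML*, 2024.

## A BEHAVIOR UNDER THE OPTIMAL POLICY

We first bound a solution of the optimality equation, and then adjust it on the transient states.

*Proof of Proposition 1.* Let $h^*$ solve (3). Put $d(s)=h^*(s+1)-h^*(s)$, with $d(\underline s-1)=d(\bar s)=0$. An action at $s$ with up rate $u$, down rate $v$ and mean reward rate $\bar r$ satisfies
$$u\,d(s)-v\,d(s-1)\le g^*-\bar r,\qquad |g^*-\bar r|\le2\rho\,q^{\min}.$$
The first inequality is an equality for a maximizing action.

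Let $U(s)$ be the largest available up rate, so that $U(s)=q_{(s,+)}\ge q^{\min}$ for $s<\bar s$ and $U(\bar s)=0$. Let $z$ be the first state with $U(z)\le\gamma(z)$.

For $s<z$, use the action that admits all customers and no servers. It has $u=U(s)$ and $v=\gamma(s)$, so $u\ge\max(v,q^{\min})$. Hence
$$d(s)\le d(s-1)^++2\rho.$$
For $s>z$, use a maximizing action. Monotonicity gives $u\le U(z)\le\gamma(z)\le v$, and $U(z)\ge q^{\min}$ because $z<\bar s$. So $v\ge\max(u,q^{\min})$, and
$$d(s-1)\le d(s)^++2\rho.$$
Run the first recursion up from $d(\underline s-1)=0$ and the second down from $d(\bar s)=0$. Together they reach all $S-1$ differences and give $d\le2\rho(S-1)$. Exchanging customers with servers and $s$ with $-s$ preserves Assumption 1, and gives the same bound for $-d$.

Now $\mathcal G_\pi h^*\le g^*$ everywhere, and $g_\pi=g^*$. By (2), equality holds on the recurrent interval $I$ of $\pi$. Set $h=h^*$ on $I$. As $I$ is closed, $\mathcal G_\pi h=g^*$ holds there however $h$ is extended.

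A state $s$ above $I$ is positive and transient, so $\pi$ has $u=0$ and $v\ge q^{\min}$ there. Define $h$ on these states successively by $h(s)-h(s-1)=(\bar r-g^*)/v$. This gives $\mathcal G_\pi h(s)=g^*$, with an increment of size at most $2\rho$. States below $I$ are symmetric. $\square$

## B FINDING AN OPTIMISTIC POLICY

### B.1 CONFIDENCE INTERVALS

We start with two standard consequences of the doubling rule.

**Lemma 1.** *If step $t$ lies in episode $k$, then $t/2\le t_k\le t$. The first $T$ steps meet at most $K_T$ episodes.*

*Proof.* Before its last step, the episode spends at most $(V(s)-1)^+$ steps in each state $s$. Its length is therefore at most $1+\sum_s(V(s)-1)^+\le t_k$, which gives the first claim.

An episode ends when some count doubles or goes from $0$ to $1$. A state in which $J$ steps are spent thus ends at most $\log_2(1+2J)$ episodes. By concavity, there are at most $1+S\log_2(1+2T/S)$ episodes, which is at most $K_T$ when $T\ge S$. When $T<S$, there are at most $T\le K_T$. $\square$

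Call an episode *good* if every stream satisfies
$$|\hat\tau_c-1/q_c|\le\varepsilon_c^\tau\qquad\text{and}\qquad\|\hat p_c-p_c\|\le\varepsilon_c^p/2,\tag{5}$$
and *bad* otherwise. Since $L\ge1$, a stream with no observations satisfies (5). In particular, the first episode is good.

We use two classical inequalities.

- **Bernstein** (Boucheron et al., 2013, Chapter 2). If $Y_1,\dots,Y_n\in[0,B]$ are independent with variances at most $1$, then each tail of $\sum_i(Y_i-\mathbb EY_i)$ beyond $x>0$ has probability at most $\exp\big(-x^2/(2n+2Bx/3)\big)$.
- **Dvoretzky–Kiefer–Wolfowitz** (Massart, 1990). The empirical distribution function $F_n$ of $n$ independent samples from any distribution function $F$ satisfies $P(\sup|F_n-F|>x)\le2e^{-2nx^2}$.

Both $n_c$ and $L$ depend on the trajectory, so the next bound has to be uniform in them. We use the truncation argument of Bubeck et al. (2013), with exact moments of the exponential law to leave room for a union bound.

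**Lemma 2.** *Step $t$ lies in a bad episode with probability at most $6\delta/t$.*

*Proof.* Realize each stream $(s,\sigma)$ as a labeled Poisson process whose clock runs only while the state is $s$. Its gaps $X_i$ are then i.i.d. exponential and its labels are i.i.d., whatever the algorithm does.

Put $\ell=\log(St/\delta)\ge\log2$. By Lemma 1, the episode containing $t$ has $\ell\le L\le2\ell$. Fix a stream $c$ and a sample size $1\le n\le t$.

*Labels.* The threshold sets form at most two chains, one with the label $0$ and one without. Applying the Dvoretzky–Kiefer–Wolfowitz inequality to each gives $\|\hat p_c-p_c\|\le\sqrt{\ell/n}\le\varepsilon_c^p/2$, except with probability $4e^{-2\ell}$.

*Times.* Measure the gaps in units of $1/q^{\min}$, so that their mean is $\theta\le1$. For $Y=X_i1\{X_i\le B\}$, integration and the inequality $y(y+1)\le e^y$ for $y\ge0$ give
$$0\le\theta-\mathbb EY=(B+\theta)e^{-B/\theta}\le1/B,\qquad \operatorname{Var}Y\le\mathbb E(Y-\theta)^2=\theta^2-B^2e^{-B/\theta}\le1.$$
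Write $\hat\tau(L)$ for the estimator with parameter $L$, and let $\alpha=\sqrt{2\ell/n}$. For fixed $L\in[\ell,2\ell]$,
$$|\mathbb E\hat\tau(L)-\theta|\le\frac1n\sum_{i=1}^n\sqrt{\ell/i}\le\sqrt2\,\alpha.$$
The summands of $\hat\tau(L)$ lie in $[0,\sqrt{2n/\ell}]$. By Bernstein's inequality with $x=\frac52n\alpha$, each tail of $\hat\tau(L)-\mathbb E\hat\tau(L)$ beyond $\frac52\alpha$ has probability at most $e^{-75\ell/32}\le e^{-2\ell}$.

Now $\hat\tau(L)$ is non-increasing in $L$, and $\frac52+\sqrt2<4$. Except with probability $2e^{-2\ell}$, we therefore have
$$\theta-4\alpha\le\hat\tau(2\ell)\le\hat\tau(L)\le\hat\tau(\ell)\le\theta+4\alpha\quad\text{for all }L\in[\ell,2\ell].$$
In these units $4\alpha\le\varepsilon^\tau_c$. A union bound over $c$ and $n$ gives total failure probability at most $2St\cdot6e^{-2\ell}=12\delta^2/(St)\le6\delta/t$. $\square$

### B.2 ACCURACY AND OPTIMISM

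Both radii enter the regret through the single quantity
$$\beta_c=2q^{\max}\varepsilon_c^\tau+\varepsilon_c^p\le(8\kappa+\sqrt m)\sqrt{2L/n_c}.\tag{6}$$
We drop the subscript $c$ when the stream is fixed.

**Lemma 3.** *In a good episode the extended model is valid, and every stream satisfies*
$$\tilde q\ge q,\qquad b\le p(0),\qquad 0\le a-\tilde a\le q\beta,\qquad \|\tilde q\tilde p-qp\|\le q\beta.$$

*Proof.* By (5), the terms indexed by $c'$ in (4) are at most $1/q_{c'}$ and $a_{c'}$, respectively. By monotonicity, these are at most $1/q_c$ and $a_c$. Hence $\tilde q\ge q$ and $\tilde a\le a$. The rates (4) are monotone by construction, so they satisfy Assumption 1. Also $b\le a/q=p(0)\le1$. Since $\{0\}$ is a threshold set, (5) then gives $e\le\varepsilon^p/2$. The model is therefore valid.

Taking $c'=c$ in (4) and using (5), we get
$$1/\tilde q\ge1/q-2\varepsilon^\tau,\qquad \tilde a\,(1/q+2\varepsilon^\tau)\ge p(0)-\varepsilon^p.$$
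Multiply the first inequality by $q\tilde q$ and the second by $q$. As $\tilde q,\tilde a\le q^{\max}$, this yields $\tilde q-q\le2qq^{\max}\varepsilon^\tau$ and $a-\tilde a\le q\beta$.

Finally, the greedy step moves mass at most $\varepsilon^p/2$, so $\|\tilde p-p\|\le\varepsilon^p$. Thus $\|\tilde q\tilde p-qp\|\le(\tilde q-q)+q\varepsilon^p\le q\beta$. $\square$

Optimism follows by comparing the two optimality operators one stream at a time.

**Proposition 3.** *In a good episode, $g^*\le\tilde g$.*

*Proof.* Fix a stream and a nonempty set $B=\{l:r(l)>y\}$. It is a threshold set, and it contains every label of highest reward. We claim that $\tilde p(B)\ge p(B)$.

If the greedy step removed mass from $B$, then every label outside $B$ is at its floor. The claim follows because $p$ respects the same floors. If no mass was removed from $B$, and $0\in B$ or $e=0$, then $\tilde p(B)=\hat p(B)+\varepsilon^p/2\ge p(B)$. In the remaining case,
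$$\tilde p(B)=\hat p(B\cup\{0\})+\varepsilon^p/2-b\ge p(B\cup\{0\})-p(0)=p(B).$$
Integrating the claim over $y>-x$ gives, for every real $x$,
$$\sum_l\tilde p(l)(r(l)+x)^+\ge\sum_lp(l)(r(l)+x)^+.$$

Take any $h$ and put $x=h(s+\sigma)-h(s)$. The largest possible contribution of an unblocked stream $(s,\sigma)$ to (1) is
$$q\sum_lp(l)\,(r(l)+x)^+-a\,(-r(0)-x)^+.$$
In the extended model, counting the fictitious type, it is the same expression with $\tilde q,\tilde p,\tilde a$. None of the three substitutions decreases it. Hence $\max_\pi\mathcal G_\pi h\le\max_\pi\tilde{\mathcal G}_\pi h$.

Choose $h$ to solve (3) for the extended model. Then $\mathcal G_\pi h\le\tilde g$ for every true policy $\pi$, and (2) gives $g_\pi\le\tilde g$. $\square$

## C REGRET ANALYSIS

In a good episode $k$, let $h_k$ be the function that Proposition 1 gives for the extended model and $\hat\pi_k$. In a bad episode, let $h_k=0$. In both cases, $h_k$ is determined when the episode begins. The next lemma treats the errors in rewards and transitions together.

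**Lemma 4.** *In a good episode, every state $s$ satisfies*
$$g^*-\mathcal G_{\pi_k}h_k(s)\le2H\sum_{c=(s,\pm)}q_c\beta_c.$$

*Proof.* By Propositions 1 and 3, the left side is at most $\tilde{\mathcal G}_{\hat\pi_k}h_k(s)-\mathcal G_{\pi_k}h_k(s)$. Fix an unblocked stream $(s,\sigma)$. Put $\xi=\tilde q\tilde p-qp$ and $x=h_k(s+\sigma)-h_k(s)$, so that $|x|+3\le2\rho(S-1)+3\le H$.

Let $A$ be the threshold set of real arrival types admitted. According to whether $\hat\pi_k$ admits or rejects the fictitious type, the stream contributes
$$\sum_{l\in A\cup\{0\}}\xi(l)(r(l)+x)\qquad\text{or}\qquad\sum_{l\in A}\xi(l)(r(l)+x)-(a-\tilde a)(r(0)+x)$$
to the difference. Threshold sets are closed under intersection, so any threshold set $B$ has
$$\sum_{l\in B}\xi(l)(r(l)+x)=(x-1)\,\xi(B)+\int_{-1}^1\xi\big(B\cap\{r>y\}\big)\,dy\le(|x|+3)\|\xi\|.$$
Either contribution is thus at most $H(\|\xi\|+a-\tilde a)$, which is at most $2Hq\beta$ by Lemma 3. $\square$

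Let $\mathcal F_t$ be the history at the start of step $t$, and let $n_c(t)$ be the value of $n_c$ in the episode containing $t$. Given $\mathcal F_t$, the step ends with an event of $c=(s,\sigma)$ with probability
$$w_c(t)=1_{s_t=s}\,q_c/q(s).$$
The doubling rule controls visits to states, but not the counts of individual streams. The next lemma shows that using outdated stream counts nevertheless costs only a factor of two in total.

**Lemma 5.** *For every $T\ge1$,*
$$\mathbb E\sum_{t=1}^T\sum_c\frac{w_c(t)}{\sqrt{n_c(t)}}\le4\sqrt{2ST}.$$

*Proof.* Fix $c=(s,\sigma)$, and suppose $J$ of the first $T$ steps are spent in $s$. Let $f(j)=\max(1,i)^{-1/2}$, where $i$ counts the events of $c$ in the first $j$ of these steps. The function $f$ is non-increasing.

The $j$th step in $s$ lies in an episode with $j\le V(s)+\max(1,V(s))$, so $V(s)\ge\lfloor j/2\rfloor$. Write $i_c(t)$ for the number of events of $c$ before step $t$. On every trajectory,
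$$\sum_{t=1}^T\frac{w_c(t)}{\sqrt{n_c(t)}}\le\frac{q_c}{q(s)}\sum_{j=1}^Jf(\lfloor j/2\rfloor)\le\frac{2q_c}{q(s)}\sum_{j=0}^{J-1}f(j)=2\sum_{t=1}^T\frac{w_c(t)}{\sqrt{\max(1,i_c(t))}}.$$
Since $i_c(t)$ is $\mathcal F_t$-measurable, the expectation of the last sum is unchanged if $w_c(t)$ is replaced by the indicator that step $t$ ends with an event of $c$. If $T_c$ of the first $T$ steps do so, the right side becomes
$$2\sum_{i=0}^{T_c-1}\max(1,i)^{-1/2}\le4\sqrt{T_c}.$$
There are $2S$ streams and $\sum_cT_c=T$, so $\sum_c\sqrt{T_c}\le\sqrt{2ST}$. $\square$

*Proof of Proposition 2.* Let step $t$ lie in episode $k$. Given $\mathcal F_t$, it has mean duration $1/q(s_t)$ and ends with label $l$ of stream $c$ with probability $w_c(t)p_c(l)$. By (1),
$$\mathbb E\big[\Delta_t+h_k(s_t)-h_k(s_{t+1})\,\big|\,\mathcal F_t\big]=\frac{g^*-\mathcal G_{\pi_k}h_k(s_t)}{q(s_t)}.\tag{7}$$
Sum (7) over $t\le T$ and take expectations. There are three contributions to the regret.

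*Good episodes.* By Lemma 4, the right side of (7) is at most $2H\sum_cw_c(t)\beta_c$. By (6), Lemma 5 and $L\le L_T$, these steps contribute at most
$$2H(8\kappa+\sqrt m)\sqrt{2L_T}\cdot4\sqrt{2ST}=16(8\kappa+\sqrt m)H\sqrt{STL_T}.$$

*Bad episodes.* Here $h_k=0$, so the right side of (7) is at most $2\rho$. Step $1$ lies in a good episode. By Lemma 2, these steps therefore contribute at most $2\rho\sum_{t=2}^T6\delta/t\le12\delta\rho\log T$.

*Bias terms.* Within each episode, the terms $h_k(s_{t+1})-h_k(s_t)$ telescope to at most $\max h_k-\min h_k\le SH$. By Lemma 1, they contribute at most $K_TSH$.

Adding the three contributions proves the proposition. $\square$
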